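# Approximating the minimum bisection of a symmetric submodular function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a nonnegative symmetric submodular function on $n$ elements, given by a value oracle. We give a randomized polynomial time algorithm that finds a set of exactly $n/2$ elements whose cost is within $O(\sqrt{n/\log n})$ of the minimum. More generally, for every $1\le k\le n$ we achieve ratio $O(\sqrt{n/k})$ in time $2^{O(k)}n^{O(1)}$. For every $k\ge\log n$ this ratio is optimal in the oracle model, up to a constant factor. Within the same time and ratio, the algorithm approximates $f$ on all sets simultaneously.

## 1 Introduction

Let $V$ be a set of $n$ elements, and write $\bar S=V\setminus S$. A function $f$ on the subsets of $V$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. It is *symmetric* if $f(S)=f(\bar S)$ for all $S$. We call a nonnegative function with both properties a *connectivity function*. Examples are the cut functions of weighted graphs and hypergraphs, the cut-rank of a graph, the connectivity of a matroid, and the mutual information between complementary sets of random variables.

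In the *minimum bisection* problem, $n$ is even and we seek a set $S$ of $n/2$ elements that minimizes the cost $f(S)$. The algorithm accesses $f$ only by querying its values.

Feige, Krauthgamer and Nissim [4] obtained the first sublinear approximation ratio for bisection in graphs. The obstacle they identified is that a cheap, nearly balanced cut may be expensive to turn into an exact bisection. We ask how much exact balance costs when symmetry and submodularity are all that is known about the cut function. We show that, up to a constant factor, the best ratio for exact balance equals the best ratio for approximate balance. We also determine how this ratio improves when more than polynomially many queries are allowed.

### 1.1 Where is the difficulty?

The algorithm of [4] first applies approximate minimum-ratio cuts, until at most $r$ vertices disagree with the majority of their part. This loses roughly $n/r$ times the approximation ratio for minimum-ratio cuts. Repairing the balance then loses a factor of $r$. In graphs, minimum-ratio cuts can be approximated within $O(\log n)$, so one takes $r\approx\sqrt n$.

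For connectivity functions, minimum-ratio cuts cannot be approximated within $o(\sqrt{n/\log n})$ using polynomially many queries [15]. Even if the rest of the analysis carried over, this calculation would give a ratio of about $n^{3/4}$. A single nearly balanced cut already uses up the loss that we can afford. Moreover, there are no edges to delete, contract or route flow on, and the algorithms for graphs rely on these operations.

### 1.2 Previous work

For graphs, Saran and Vazirani [13] gave a ratio of $n/2$, and [4] improved it to $O(\sqrt n\log n)$. Feige and Krauthgamer [3] obtained a polylogarithmic ratio, and Räcke [11] obtained $O(\log n)$. For hypergraphs, Räcke, Schwartz and Stotz [12] gave a ratio of $\sqrt n\,(\log n)^{O(1)}$.

The work closest to ours is that of Svitkina and Fleischer [15]. For any connectivity function, they find a cut with at least $n/3$ elements on each side whose cost is $O(\sqrt{n/\log n})$ times that of the minimum bisection. They also prove a matching lower bound for polynomially many queries. Their algorithm does not produce a bisection.

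For exact bisection, a ratio of $n-1$ follows from the fact that a Gomory–Hu tree approximates a connectivity function within this factor, see Devanur et al. [2]. We know of no published sublinear ratio. Oum and Sokołowski [9] solve the problem exactly in polynomial time when $f$ is integer valued and the optimum is bounded by a constant.

Goemans, Harvey, Iwata and Mirrokni [5] introduced the problem of approximating a submodular function *everywhere*, that is, on all sets at once. With polynomially many queries they achieve a factor of $O(\sqrt n\log n)$ for monotone functions. The lower bound for this class is $\Omega(\sqrt{n/\log n})$ [15]. For symmetric functions, Balcan, Harvey and Iwata [1] showed that a $\sqrt n$-approximation by the square root of a quadratic form exists, and used it for learning from random examples.

### 1.3 Our results

**Theorem 1** *For every $1\le k\le n$ there is a randomized algorithm with running time $2^{O(k)}n^{O(1)}$ that, given an oracle for a connectivity function and an integer $0\le j\le n$, outputs a set of exactly $j$ elements. With probability at least $1-2^{-n}$, its cost is within $O(\sqrt{n/k})$ of the minimum over all such sets.*

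*In particular, minimum bisection can be approximated within $O(\sqrt{n/\log n})$ in randomized polynomial time.*

Theorem 1 is a special case of the next theorem.

**Theorem 2** *For every $1\le k\le n$ there is a randomized algorithm with running time $2^{O(k)}n^{O(1)}$ that, given an oracle for a connectivity function $f$, constructs a function $U\ge f$ with the following properties.*

1. *With probability at least $1-2^{-n}$, every $S\subseteq V$ satisfies $U(S)\le O(\sqrt{n/k})\,f(S)$.*
2. *In time $2^{O(k)}n^{O(1)}$ and with no further queries, $U$ can be evaluated on any set. It can also be minimized exactly subject to any fixed number of equations $\sum_{v\in S}a_v=t$ with polynomially bounded integer coefficients.*

Both theorems extend to nonnegative monotone submodular functions (see the end of Section 5). For this class they close the gap between the bounds of [5] and [15].

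The ratio cannot be improved in the oracle model. The following is the lower bound of [15], with the number of queries made explicit.

**Theorem 3** *Let $k\ge1$. Suppose that a randomized algorithm makes at most $2^k$ queries and, for every connectivity function on $n$ elements, finds a bisection within ratio $\alpha$ with probability at least $1/2$. Then $\alpha\ge\frac12\sqrt{n/(k+3)}$.*

Hence, throughout the range $1\le\alpha\le\sqrt{n/\log n}$, the number of queries needed to approximate bisection within $\alpha$ is
$$2^{\Theta(n/\alpha^2)}.$$
The same holds for approximating $f$ everywhere.

On graphs our polynomial time ratio is better than that of [4], but far weaker than those of [3, 11]. On hypergraphs it improves the ratio of [12] by polylogarithmic factors. Theorem 3 says nothing about such explicitly given functions. Our constants, including the degree of the polynomial running time, are large, and we do not optimize them.

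### 1.4 Techniques

Fix an unknown set $S$ of cost at most $b$, and let $\Lambda=b\sqrt{n/k}$. We split $V$ into two parts, each with at most $9n/10$ elements, and recurse on a function induced on each part. The split itself may be very expensive. However, we bound the part of $f(S)$ that the induced functions miss by $O(\Lambda)$ plus an explicit *linear* function of $S$. Linear terms can be carried through dynamic programming, which lets us enforce exact balance. The losses form a geometric series because the parts shrink.

The main task is to make the linear function $O(\Lambda)$ on $S$. Its coefficients are marginal costs with respect to a cheap set $Z$, which we grow at random. An element joins $Z$ with probability inversely proportional to its marginal cost $c$. One can think of this step as injecting $c$ units of flow at the element, and then spreading $c$ units of absorbing capacity evenly over the candidates.

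The net amount injected into $S$ is a martingale. It can never exceed $3b$, because $S$ is a bottleneck. If the elements of $S$ remained expensive, the martingale would have enough variance to exceed $3b$ with probability $2^{-O(k)}$. So with about this probability they become cheap.

Several ingredients come from earlier work. Merging highly connected elements is from [13, 4]. Gaining a logarithmic factor from an event of inverse polynomial probability appears in algorithm Contract of [4], which builds on [7], and in [15]. Setting sparse sets aside until they add up to a balanced cut follows [8, 15]. Dynamic programming over choices made along a path of a recursive decomposition follows [3]. Our local improvement of the split is in the spirit of [10]. The new ingredients are the growth process and its use to control an expensive split.

### 1.5 Conventions and notation

We assume that $f(\emptyset)=0$. Indeed, $2f(S)\ge f(\emptyset)+f(V)=2f(\emptyset)$, so $f-f(\emptyset)$ is a connectivity function, and adding the constant back only improves ratios. We often use the fact that each of $f(P\cup Q)$, $f(P\cap Q)$ and $f(P\setminus Q)$ is at most $f(P)+f(Q)$.

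For weights $w$ on $V$ we write $w(S)=\sum_{v\in S}w_v$. Weights may be infinite. A set $A$ is *balanced* if $n/10\le|A|\le9n/10$. The minimum cost of a set that contains $u$ and not $v$ is denoted by $\kappa(u,v)$.

An oracle call, an arithmetic operation and a random choice with given probabilities each count as one step. We use one algorithm as a black box: a submodular function can be minimized over all sets between two given sets in strongly polynomial time [14]. The minimizers are closed under union, and the largest one can also be found in strongly polynomial time.

### 1.6 Roadmap

Section 2 defines the induced functions. Section 3 presents the growth process, and Section 4 turns its output into a balanced split. Section 5 applies the split recursively and proves Theorems 1 and 2. Section 6 proves Theorem 3.

## 2 Induced functions

For disjoint sets $P,Q$ let
$$I(P,Q)=\tfrac12\big(f(P)+f(Q)-f(P\cup Q)\big).$$
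In a graph this is the weight of the edges between $P$ and $Q$. By submodularity, $I$ is nonnegative and nondecreasing in each argument. In particular $I(P,Q)\le I(P,\bar P)=f(P)$.

The function *induced* on $A\subseteq V$ is $f_A(S)=I(S\cap A,\,A\setminus S)$. It depends only on $S\cap A$. As a function on the subsets of $A$, it is a connectivity function that vanishes on $\emptyset$, and it can be evaluated with three queries to $f$. The *loss* of the split $(A,\bar A)$ on a set $S$ is
$$\Delta_A(S)=f(S)-f_A(S)-f_{\bar A}(S).$$
Note that $\Delta_A(S)=\Delta_A(\bar S)$.

**Proposition 1** *For all $A$ and $S$, $\;0\le\Delta_A(S)\le f(A)$.*

**Proof:** Let $\Sigma$ be the sum of the costs of the four sets $S\cap A$, $S\cap\bar A$, $\bar S\cap A$, $\bar S\cap\bar A$. Then $\Delta_A(S)=f(S)+f(A)-\Sigma/2$. Submodularity and symmetry give
$$f(S)+f(A)\ge f(S\cap A)+f(\bar S\cap\bar A),$$
$$f(S)+f(\bar A)\ge f(S\cap\bar A)+f(\bar S\cap A).$$
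Adding these proves the lower bound. For the upper bound, $2f(S)=f(S)+f(\bar S)\le\Sigma$. $\square$

The next bound remains useful when $f(A)$ is large.

**Proposition 2** *If $S\subseteq R$ then $\Delta_A(S)\le 2f(R\cap A)+f(R)$.*

**Proof:** The complement of $A\setminus S$ is $(S\cap A)\cup\bar A$. Therefore
$$f(S\cap A)-f_A(S)=I(S\cap A,\bar A)\le I(R\cap A,\bar A)\le f(R\cap A).$$
In the same way,
$$f(S\cap\bar A)-f_{\bar A}(S)\le f(R\cap\bar A)\le f(R)+f(R\cap A).$$
Add the two bounds and use $f(S)\le f(S\cap A)+f(S\cap\bar A)$. $\square$

## 3 Growing a cheap set

In this section and the next, we are given reals $b>0$ and $k\ge1$, and we assume that
$$n>600k\qquad\text{and}\qquad\kappa(u,v)\le b\ \text{ for all }u\ne v. \tag{1}$$
Put $\Lambda=b\sqrt{n/k}$, so that $\Lambda>24b$.

The following algorithm also receives a set $Y$ of at most $n/10$ elements that have been set aside. It maintains a set $Z$ and nonnegative numbers $s_u$ for $u\in V$. We write
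$$F(T)=f(T)+s(T).$$
This function is submodular, and it changes whenever $s$ does.

**Algorithm Grow:** Start with $Z=\emptyset$. Set $s_u=3b/|\bar Y|$ for $u\notin Y$, and $s_u=0$ for $u\in Y$. Repeat the following iteration.

1. If $s(V)\ge3b+\Lambda$, stop. The run is *complete*.
2. For every $v\notin Y\cup Z$, let $T_v$ be the largest minimizer of $F$ among the sets that contain $Z\cup\{v\}$. Let $c_v=F(T_v)-F(Z)$. Call $v$ *light* if $T_v\ne V$, or equivalently if $F(T_v)<F(V)$. Let $L$ be the set of light elements.
3. If some $v\in L$ has $|T_v|>n/10$, stop. The run is *interrupted by* $T_v$.
4. Choose $v\in L$ with probability proportional to $1/c_v$. Replace $Z$ by $T_v$, and increase $s_u$ by $c_v/|L|$ for every $u\in L$.

A complete run outputs the final set $Z$ and weights $w$, defined as follows. Elements of $Y\cup Z$ have weight $0$. For any other element $v$, the weight $w_v$ is the smallest value of $c_v$ over the iterations in which $v$ was light, and $C_v$ denotes the corresponding set $T_v$. If there was no such iteration, then $w_v=\infty$.

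**Lemma 3** *Under assumption (1), algorithm Grow runs in polynomial time and has the following properties.*

*(a) If the run is interrupted by $T$, then $f(T)<\frac{2\Lambda}{n}|\bar T\setminus Y|$.*

*(b) If the run is complete, then $|Z|\le n/10$, $f(Z)\le2\Lambda$, and at most one weight is infinite. Every $v\notin Y\cup Z$ of finite weight satisfies $v\in C_v$, $|C_v|\le n/10$ and $w_v\le3b$. Moreover, for all sets $W,A\supseteq Z$,*
$$f\big(W\cup(C_v\cap A)\big)\le f(W)+w_v+f(A)-f(A\cup C_v). \tag{2}$$

*(c) Fix $S$ with $f(S)\le b$ and $|S|\le n/2$. With probability at least $e^{-3k}/2$, either the run is interrupted or $w(S)\le289\Lambda$.*

We prove the lemma through three propositions. The first also shows that step 4 is well defined.

**Proposition 4** *The following hold whenever step 2 is executed.*

*(i) $|Z|\le n/10$, and $F(W)\ge F(Z)$ for all $W\supseteq Z$. All the numbers $c_v$ are positive.*

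*(ii) $3b-4b|Z|/n\le F(V)-F(Z)\le3b$. In particular $c_v\le 3b$.*

*(iii) At most one element outside $Y\cup Z$ is not light. Hence $|L|\ge3n/4$.*

**Proof:** Claim (i) holds initially because $F(W)\ge s(W)$. In step 4 the new set $Z$ has at most $n/10$ elements. It is a largest minimizer, so all its proper supersets have strictly larger $F$. Increasing $s$ preserves this.

Next we show that (ii) implies (iii) in the same iteration. Suppose that two elements $u,v\notin Y\cup Z$ are not light. By (1), some set $R$ with $f(R)\le b$ contains $u$ and not $v$. By symmetry and Proposition 1,
$$f(Z\cup R)+f(Z\cup\bar R)=2f_{\bar Z}(R)+f(Z)\le2b+f(Z).$$
Also $s(Z\cup R)+s(Z\cup\bar R)=s(Z)+s(V)$, and $s(V)=F(V)$. Therefore
$$F(Z\cup R)+F(Z\cup\bar R)\le2b+F(Z)+F(V).$$
Both terms on the left are at least $F(V)$, since $u$ and $v$ are not light. Thus $F(V)-F(Z)\le2b$, whereas (i) and (ii) give at least $2.6b$. So at most one element is not light, and $|L|\ge0.8n-1\ge3n/4$.

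Finally we prove (ii) by induction. Initially $F(V)-F(Z)=3b$. In step 4, replacing $Z$ by $T_v$ decreases this difference by $c_v$, and raising $s$ increases it by $c_v|L\setminus T_v|/|L|$. The net decrease is $c_v|L\cap T_v|/|L|$. By (ii) and (iii) for the current iteration, it lies between $0$ and $4b|T_v\setminus Z|/n$. $\square$

Step 4 enlarges $Z$, so there are at most $n$ iterations, and the running time is polynomial.

Every contribution to $s$ is spread evenly over at least $3n/4$ elements outside $Y$. In step 2 we have $s(V)<3b+\Lambda$, and so $s_u\le2\Lambda/n$ for every $u$. For a light element $v$, the inequality $F(T_v)<F(V)$ gives
$$f(T_v)<s(\bar T_v)\le\tfrac{2\Lambda}{n}|\bar T_v\setminus Y|.$$
This proves (a). It also proves $f(Z)\le2\Lambda$ for a complete run, since the final $Z$ is such a set $T_v$. By Proposition 4(iii) for the first iteration, at most one weight is infinite. Only inequality (2) remains in part (b).

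**Proposition 5** *Inequality (2) holds.*

**Proof:** Consider the iteration in which $C_v$ was recorded. Let $F$ be the function of that iteration, and let $Z_0\subseteq Z$ be its set. Then $Z_0\subseteq C_v$ and $F(C_v)=F(Z_0)+w_v$. Put $C=C_v\cap A$. By submodularity, and since $s\ge0$,
$$F(C)\le F(C_v)+F(A)-F(A\cup C_v)\le F(Z_0)+w_v+f(A)-f(A\cup C_v).$$
The set $W\cap C$ contains $Z_0$, so $F(W\cap C)\ge F(Z_0)$ by Proposition 4(i). Hence
$$f(W\cup C)-f(W)\le F(W\cup C)-F(W)\le F(C)-F(W\cap C)\le F(C)-F(Z_0).$$
The two bounds together give (2). $\square$

We turn to part (c). Fix $S$ with $f(S)\le b$ and $|S|\le n/2$. At the start of the run,
$$F(S)\le b+3b\cdot\frac{n/2}{9n/10}<3b=F(V). \tag{3}$$
In each iteration let $d=|S\cap L|/|L|$, and note that $d\le2/3$. If the $i$th execution of step 4 chooses $v$, put
$$x_i=c_v,\qquad \xi_i=c_v\,\big(\mathbf 1[v\in S]-d\big).$$

**Proposition 6** *For every $t$, $\;\xi_1+\dots+\xi_t\le3b$.*

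**Proof:** Let $\sigma=F(Z\cup S)-F(Z)$. Initially $\sigma<3b$ by (3). It stays nonnegative, since after every step $Z$ minimizes $F$ among its supersets. It suffices to show that the $i$th step decreases $\sigma$ by at least $\xi_i$.

Suppose that the step chooses $v$, and consider $F$ and $Z$ before the step. The set $T_v\cap(Z\cup S)$ contains $Z$, and it contains $v$ if $v\in S$. Its value under $F$ is therefore at least $F(Z)+c_v\mathbf 1[v\in S]$. By submodularity,
$$F(T_v\cup S)-F(T_v)\le F(Z\cup S)-F\big(T_v\cap(Z\cup S)\big)\le\sigma-c_v\mathbf 1[v\in S].$$
Raising $s$ adds at most $c_v|S\cap L|/|L|=c_vd$ to the left side. $\square$

**Proof of Lemma 3(c):** Let $\eta=k/b$ and $\gamma=4k/\Lambda$. Then $\gamma\le\eta/6$. Define
$$M_t=\exp\Big(\sum_{i\le t}(\eta\xi_i-\gamma x_i)\Big).$$
Call an iteration *good* if it reaches step 2 and has $\sum_{v\in S\cap L}c_v<288\Lambda$. Let $\tau$ be the number of iterations before the first one that is good or ends the run. Whether iteration $t+1$ is of this kind is determined by the first $t$ random choices, so $\tau$ is a bounded stopping time.

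Condition on the first $t$ choices, with $t<\tau$, and let $X=\eta\xi_{t+1}-\gamma x_{t+1}$. With $H=\sum_{v\in L}1/c_v$, element $v$ is chosen with probability $1/(c_vH)$. Therefore
$$\mathbb E[\xi_{t+1}]=\frac{|S\cap L|-d|L|}{H}=0,\qquad \mathbb E[x_{t+1}]=\frac{|L|}{H}\le\frac nH .$$
If the chosen element $v$ lies in $S$, then $X=c_v(\eta(1-d)-\gamma)\ge c_v\eta/6$. We use $e^X\ge1+X+X^2/2$ in this case, and $e^X\ge1+X$ otherwise. This gives
$$\mathbb E[e^X]\ge1+\frac1H\Big(\frac{\eta^2}{72}\sum_{v\in S\cap L}c_v-\gamma n\Big)\ge1+\frac{4\eta^2\Lambda-\gamma n}{H}=1,$$
where the last equality uses $\Lambda^2=b^2n/k$. It follows that $\mathbb E[M_\tau]\ge1$.

By Proposition 6, always $M_\tau\le e^{3k}$. If the run is complete and has no good iteration, then $\sum_{i\le\tau}x_i\ge\Lambda$, and so $M_\tau\le e^{3k-4k}<1/2$. Let $p$ be the probability that the run is interrupted or has a good iteration. Then $1\le pe^{3k}+1/2$, so $p\ge e^{-3k}/2$.

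Finally, consider a complete run with a good iteration. The elements of $S$ that were light in that iteration have total weight less than $288\Lambda$. The elements of $Y\cup Z$ have weight $0$. At most one other element of $S$ remains. By (3) it was light in the first iteration, so its weight is at most $3b$. Hence $w(S)\le289\Lambda$. $\square$

## 4 A balanced split with a linear bound on the loss

**Lemma 7** *Under assumption (1), a randomized algorithm with running time $2^{O(k)}n^{O(1)}$ finds a balanced set $A$ and weights $w:V\to[0,\infty]$ such that*
$$\Delta_A(S)\le9\Lambda+11\min\{w(S),w(\bar S)\}\qquad\text{for all }S\subseteq V. \tag{4}$$
*For every fixed $S$ with $f(S)\le b$, the probability that $\min\{w(S),w(\bar S)\}\le289\Lambda$ is at least $e^{-3k}/8$.*

Call a balanced set $A$ *cheap* if $f(A)\le9\Lambda$. By Proposition 1, a cheap set together with $w=0$ meets all the requirements of the lemma. The algorithm has a peeling stage and an improvement stage, and either stage may finish by returning a cheap set.

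**Peeling stage.** Start with $Y=\emptyset$ and proceed in phases. Let $q=e^{-3k}/2$. A phase consists of $\lceil(2/q)\ln(2n)\rceil$ independent runs of Grow with the current set $Y$. Say that a run *peels* if it is interrupted by a set $T$ with $|T|>9n/10$.

If some run peels, add $\bar T$ to $Y$ for one such run. If now $|Y|>n/10$, return $Y$. Otherwise start a new phase.

If no run peels, keep the first run of the phase. If it was interrupted by a set $T$, return $T$. If it was complete, pass it to the improvement stage.

**Proposition 8** *There are at most $n$ phases, we always have $f(Y)\le2\Lambda|Y|/n$, and any returned set is cheap. For fixed $S$ with $f(S)\le b$ and $|S|\le n/2$, with probability at least $q/4$ the stage either returns a set or passes on a run with $w(S)\le289\Lambda$.*

**Proof:** By Lemma 3(a), a run that peels has $f(\bar T)<\frac{2\Lambda}n|\bar T\setminus Y|$. Adding $\bar T$ therefore strictly enlarges $Y$ and preserves the bound on $f(Y)$. A returned set $Y$ has between $n/10$ and $n/5$ elements, so it is cheap. A returned set $T$ is balanced and costs less than $2\Lambda$.

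Call a phase *risky* if, for its set $Y$, a single run peels with probability at least $q/2$. In a risky phase, the probability that no run peels is at most $1/(2n)$. So with probability at least $1/2$, the stage either returns $Y$ or keeps a run from a phase that is not risky.

In the latter case, condition on the earlier phases. The kept run is distributed as a run of Grow conditioned on not peeling. By Lemma 3(c), with probability at least $q-q/2$ it is interrupted or has $w(S)\le289\Lambda$. $\square$

Now suppose that a complete run is passed on. Put $Z^*=Y\cup Z$, so that $|Z^*|\le n/5$ and $f(Z^*)\le3\Lambda$. Let $N$ be the set of elements outside $Z^*$ that have finite weight. For $D\subseteq N$ define
$$R(D)=Z^*\cup\bigcup_{v\in D}C_v .$$
Applying (2) with $A=V$ to the elements of $D$ one at a time gives
$$f(R(D))\le3\Lambda+w(D). \tag{5}$$

Call $D$ a *seed* if $0.3n\le|R(D)|\le0.4n$. Each $C_v$ has at most $n/10$ elements. Hence any $D$ with $|R(D)|\ge0.3n$ contains a seed, which can be found by adding the elements of $D$ one at a time. In particular $N$ contains a seed, because $|R(N)|\ge n-1$.

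**Improvement stage.** Take any seed $D$ and repeat the following round.

1. If $w(D)\le3\Lambda$, return $R(D)$. This set is cheap by (5).
2. Set $A=R(D)$ and $D'=\emptyset$. While $|A|<0.7n$ and some $v\in N$ satisfies $f(A\cup C_v)<f(A)-4w_v$, add $C_v$ to $A$ and add $v$ to $D'$.
3. If $|A|<0.7n$, return $A$ and $w$. Otherwise replace $D$ by a seed contained in $D'$.

**Proposition 9** *The improvement stage is well defined and ends after $O(\log n)$ rounds. A pair $A,w$ returned in step 3 satisfies (4), and $A$ is balanced.*

**Proof:** Every addition in step 2 enlarges $A$, so a round takes polynomial time. Suppose that a round ends with $|A|\ge0.7n$. Then the sets $C_v$ with $v\in D'$ cover at least $0.3n$ elements, so $D'$ contains a seed. The cost of $A$ fell by more than $4w(D')$ and is still nonnegative. By (5) and step 1,
$$4w(D')<f(R(D))\le3\Lambda+w(D)<2w(D).$$
Thus the weight of the seed is at least halved. It starts at no more than $3bn$, which bounds the number of rounds.

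Let $A$ be returned in step 3. It is balanced and contains $Z^*$, and every $v\in N$ satisfies $f(A)-f(A\cup C_v)\le4w_v$. Let $S$ be any set with $w(S)<\infty$. Then $S\setminus Z^*\subseteq N$, and the set $R=R(S\setminus Z^*)$ contains $S$. By (5), $f(R)\le3\Lambda+w(S)$.

The set $R\cap A$ is obtained from $Z^*$ by adding the sets $C_v\cap A$ for $v\in S\setminus Z^*$. By (2), each addition increases the cost by at most $5w_v$. So $f(R\cap A)\le3\Lambda+5w(S)$. Proposition 2 now gives
$$\Delta_A(S)\le9\Lambda+11w(S).$$
This is trivial when $w(S)=\infty$. Since $\Delta_A(S)=\Delta_A(\bar S)$, inequality (4) follows. $\square$

Lemma 7 follows from Propositions 8 and 9, where Proposition 8 is applied to the smaller of $S$ and $\bar S$.

## 5 Approximation within $O(\sqrt{n/k})$

### 5.1 A recursive upper bound

The following algorithm takes a connectivity function $f$, a bound $b>0$ and a parameter $k\ge1$. It returns a function $U$ with values in $[0,\infty]$. This function is represented by the tree of recursive calls.

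**Algorithm Bound$(f,b,k)$:**

**Merging stage.** Merge (transitively) all pairs $u,v$ with $\kappa(u,v)>b$ into clusters. Set $U(S)=\infty$ if $S$ splits a cluster. From now on treat each cluster as a single element, and let $n$ be the number of clusters. If $n\le600k$, query all unions of clusters, set $U=f$ on them, and stop.

No set of cost at most $b$ splits a cluster, and any two clusters are separated by such a set. So if the algorithm continues, assumption (1) holds.

**Splitting stage.** Perform $\lceil32e^{3k}\rceil$ independent trials. In each trial, obtain $A$ and $w$ from Lemma 7. Let $k'=\max\{1,0.95k\}$. Call Bound$(f_A,\,ib/100,\,k')$ on the ground set $A$ for $i=1,\dots,100$, and let $U_A$ be the pointwise minimum of the results. Define $U_{\bar A}$ in the same way.

**Combining stage.** Let $U(S)$ be the minimum, over all trials, of
$$9\Lambda+11\min\{w(S),w(\bar S)\}+U_A(S\cap A)+U_{\bar A}(S\cap\bar A). \tag{6}$$

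**Lemma 10** *Always $U\ge f$. Let $K=10^6$. For every fixed $S$ with $f(S)\le b$, with probability at least $1/2$,*
$$U(S)\le Kb\max\{1,\sqrt{n/k}\}.$$

**Proof:** We use induction on the number of elements. Merging does not increase this number, so it suffices to prove the bound with $n$ equal to the number of clusters. Both claims are clear if $n\le600k$. Otherwise, $U\ge f$ follows from (4) and the induction hypothesis.

Fix $S$ with $f(S)\le b$, and consider one trial. Let $b_1$ and $b_2$ be the smallest positive multiples of $b/100$ that are at least $f_A(S)$ and $f_{\bar A}(S)$, respectively. By Proposition 1, each is at most $b$, and $b_1+b_2\le1.02b$. Each part has $n'\le0.9n$ elements, and $\sqrt{n/k}>24$. Hence
$$\max\{1,\sqrt{n'/k'}\}\le\sqrt{0.9/0.95}\,\sqrt{n/k}\le0.974\sqrt{n/k}.$$

With probability at least $e^{-3k}/8$ we have $\min\{w(S),w(\bar S)\}\le289\Lambda$. Given $A$ and $w$, the two recursive calls with bounds $b_1$ and $b_2$ are independent, and each meets its guarantee with probability at least $1/2$. If all three events occur, then (6) is at most
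$$(9+11\cdot289)\Lambda+1.02\cdot0.974\,K\Lambda\le K\Lambda .$$
So a trial succeeds with probability at least $e^{-3k}/32$. The probability that all trials fail is at most $1/e$. $\square$

**Proposition 11** *Algorithm Bound runs in time $2^{O(k)}n^{O(1)}$.*

**Proof:** The depth of the recursion is $O(\log n)$. Calls at depth $i$ have parameter $k_i=\max\{1,0.95^ik\}$, and each makes $O(e^{3k_i})$ further calls. Since $\sum_ik_i\le20k+O(\log n)$, the total number of calls is $2^{O(k)}n^{O(1)}$. A query at depth $i$ costs at most $3^i=n^{O(1)}$ queries to the original function. Apart from recursion, each call takes $2^{O(k)}n^{O(1)}$ steps. $\square$

### 5.2 Dynamic programming

Let $a:V\to\mathbb Z^m$ have polynomially bounded entries, where $m$ is fixed. Then $a(S)$ takes only polynomially many values.

**Proposition 12** *Let $U$ be returned by algorithm Bound. In time $2^{O(k)}n^{O(1)}$ one can compute, for every $t$, the minimum of $U(S)$ subject to $a(S)=t$, together with a minimizer whenever the minimum is finite.*

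**Proof:** We solve a more general problem by recursion on the tree of calls. We are given a call and a function of the form
$$\ell(S)=\sum_{v\in S}y_v+\sum_{v\notin S}z_v$$
on its ground set, with $y_v,z_v\in[0,\infty]$. We compute the table of the values $\min\{U(S)+\ell(S):a(S)=t\}$ for all $t$. At the root $\ell=0$.

To account for merging, add up $a$, $y$ and $z$ within each cluster. If the call stops in the merging stage, enumerate its $2^{O(k)}$ sets.

Otherwise, go over all trials, and over the two choices $w(S)$ and $w(\bar S)$ in (6). Add $11$ times the chosen term to $\ell$. The result has the same form as $\ell$, and it is the sum of such a function on $A$ and such a function on $\bar A$. Recursively compute the tables of the $100$ calls on $A$, and take their entrywise minimum. Do the same for $\bar A$. Combine the two tables by trying all decompositions $t=t_1+t_2$, and add $9\Lambda$. Finally, take the entrywise minimum over the trials and choices.

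A call at depth $i$ is visited $2^i=n^{O(1)}$ times, so the time bound follows from Proposition 11. Minimizers are stored along with the table entries. $\square$

### 5.3 Proof of Theorems 1 and 2

It remains to choose $b$. For $u\ne v$, let $R_{uv}$ be a set of cost $\kappa(u,v)$ that contains $u$ and not $v$. Every nonempty proper subset $S$ of $V$ equals $\bigcup_{u\in S}\bigcap_{v\notin S}R_{uv}$. Writing $\kappa(S)=\max_{u\in S,\,v\notin S}\kappa(u,v)$, we get
$$\kappa(S)\le f(S)\le n^2\kappa(S). \tag{7}$$

Consider the positive numbers of the form $2^i\kappa(u,v)$ with $0\le i\le\lceil2\log_2n\rceil$. By (7), whenever $f(S)>0$, one of them is a number $b$ with $f(S)\le b\le2f(S)$. For each of these polynomially many values $b$, run Bound$(f,b,k)$ independently $2n$ times.

By (7), the sets of cost zero are exactly the unions of the clusters obtained by merging all pairs with $\kappa(u,v)>0$. Let $U_0$ be $0$ on these sets and $\infty$ on all others. Minimizing $U_0$ subject to $a(S)=t$ is a subset-sum problem with polynomially bounded numbers.

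Let $U$ be the pointwise minimum of $U_0$ and all the functions returned by Bound. Then $U\ge f$. By Lemma 10, a fixed set $S$ violates
$$U(S)\le2K\sqrt{n/k}\,f(S)$$
with probability at most $2^{-2n}$. A union bound over all sets proves the first part of Theorem 2. The function $U$ is evaluated by traversing the trees of calls, and it is minimized using Proposition 12. This proves the second part.

For Theorem 1, output a set $S$ that minimizes $U$ subject to $|S|=j$. If $S^*$ is an optimal set, then with probability at least $1-2^{-n}$,
$$f(S)\le U(S)\le U(S^*)\le2K\sqrt{n/k}\,f(S^*).$$
The choice $k=\log_2 n$ gives polynomial running time. $\square$

**Remark:** Let $g$ be a nonnegative monotone submodular function on $V$. Add a new element $r$, and define $f(S)=g(S)$ if $r\notin S$, and $f(S)=g(V\setminus S)$ if $r\in S$. Then $f$ is symmetric on $V\cup\{r\}$. For two sets that both contain $r$ or both avoid it, the submodular inequality follows from that of $g$. For the other pairs it reads
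$$g(P)+g(Q)\ge g(P\setminus Q)+g(Q\setminus P),$$
which follows from monotonicity. The condition $r\notin S$ is one more linear equation. Hence Theorems 1 and 2 hold for $g$ as well.

## 6 The ratio is optimal

We prove Theorem 3 using the construction of Svitkina and Fleischer [15]. Let $\beta=\sqrt{(k+3)n}$. For a set $R$ of $n/2$ elements define
$$f_0(S)=\min\{|S|,\,n-|S|\},\qquad f^R(S)=\min\{f_0(S),\ \beta+f_0(S\triangle R)\}.$$

Both are connectivity functions. To see this for $f^R$, join the elements of $R$ to one new vertex by unit edges, and join the elements of $\bar R$ to a second new vertex. Connect the two new vertices by an edge of weight $\beta$. Then $f^R(S)$ is the smallest weight of a cut in this graph whose restriction to $V$ is $S$. Minimizing over the positions of the new vertices preserves submodularity and symmetry.

Choose $R$ uniformly at random, and fix a set $S$. If $f^R(S)\ne f_0(S)$, then $|S\triangle R|$ differs from $n/2$ by more than $\beta$. Equivalently, $|S\cap R|$ differs from its mean $|S|/2$ by more than $\beta/2$. Hoeffding's inequality [6] states that a sum of $h$ samples from a population of zeros and ones, drawn without replacement, deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/h}$. So $f^R(S)\ne f_0(S)$ with probability at most $2e^{-\beta^2/n}=2e^{-(k+3)}$.

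Fix the random bits of the algorithm and run it on $f_0$. Its queries and its output form a list of at most $2^k+1$ sets. With probability greater than $1/2$ over $R$, the functions $f^R$ and $f_0$ agree on the whole list. In that case the algorithm behaves identically on $f^R$, and any bisection that it outputs has cost $n/2$.

By averaging, for some fixed $R$ this happens with probability greater than $1/2$ over the random bits. But $R$ is a bisection with $f^R(R)\le\beta$. Therefore
$$\alpha\ge\frac{n}{2\beta}=\frac12\sqrt{\frac n{k+3}}. \qquad\square$$

A function that approximates $f$ everywhere within $\alpha$ yields an $\alpha$-approximate bisection by exhaustive search, with no further queries. So the same lower bound applies to the task of Theorem 2.
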